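# Dimension-Free Communication for Finite-Sum Sampling under a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic proximal sampler of Huang et al. (2024) samples from a finite-sum distribution by letting one mini-batch at a time move the particle. Its gradient complexity grows with the dimension and the condition number, but its mini-batch error involves neither. We ask how much information the components must exchange when each is stored on a separate machine, and we answer this up to logarithmic factors under the same assumptions.

Let $\alpha_*$ be the log-Sobolev constant of the target, let $\sigma^2$ bound the variance of the $n$ component gradients, and put $S=\sigma^2/\alpha_*$. With shared randomness and unrestricted local computation, the worst-case cost of sampling to total variation error $\epsilon$ is
$$\tilde\Theta\big(S\cdot\min\{n,\,S/\epsilon^2\}\big)\ \text{bits}.$$
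In particular, $O(nS\log^5(nS/\epsilon))$ bits suffice, whatever the dimension and the smoothness constant. Our protocol takes $\tilde O(S)$ rounds, which is optimal among protocols with polynomial communication. For fixed $n$ and $\epsilon$ we also determine the whole trade-off: the optimal cost with $2\le r\le S$ rounds is $\exp(\tilde\Theta(S/r))$ bits.

## 1 Introduction

Many tasks in statistics and machine learning require a sample from $p_*\propto e^{-f}$ on $\mathbb R^d$, where $f=\frac1n\sum_{i=1}^nf_i$ and each component carries part of the data. Stochastic gradient Langevin dynamics (Welling and Teh, 2011) and its variants visit a few components per step and extract one gradient from each.

Huang et al. (2024) proposed to extract more from each visit. Building on the proximal sampler (Lee et al., 2021; Chen et al., 2022), their stochastic proximal sampler (SPS) draws a mini-batch $\mathbf b_k$ and solves a whole sampling subproblem for its potential. Their Theorem 3.1 bounds the resulting mini-batch error by
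$$\sigma\Big(\sum_k\frac{\eta_k}{2|\mathbf b_k|}\Big)^{1/2},$$
where $\eta_k$ are the step sizes. This leads them to a batch size of order $\min\{n,\sigma^2/(\alpha_*\epsilon^2)\}$, up to logarithms. The dimension $d$ and the condition number $\kappa$ enter their complexity through the cost and the number of the subproblems.

Two costs are therefore mixed together: computing with the components, and reconciling them with each other. We isolate the second by giving each component to its own machine and counting only the bits exchanged. This is also the main cost in federated sampling. A method that exchanges particles or gradients pays $d$ numbers per exchange, and the number of exchanges grows with $\kappa$. We show that neither factor is necessary. Our contributions are as follows.

- We give a protocol with $\tilde O(S\min\{n,S/\epsilon^2\})$ bits and $\tilde O(S)$ rounds (Theorem 4.1). It needs no convexity, no isoperimetry for the individual components, and no moment of the gradient noise beyond the variance. If all machines participate, its cost does not depend on $d$ or $\kappa$ at all (Corollary 4.2).
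- We prove that $\Omega(S\min\{n,S/\epsilon^2\})$ bits are necessary (Theorem 5.1). Thus the batch size of SPS appears as a factor in the information-theoretic cost of the problem.
- We prove that a protocol with $r$ rounds and $B$ bits must satisfy $(r+1)\log(B+2)=\tilde\Omega(\min\{S,\kappa,d\})$ (Theorem 5.2). Any method that communicates a constant number of times therefore needs $\exp(\tilde\Omega(S))$ bits in the worst case.

These are statements about communication. Our protocol uses unlimited shared randomness, and its local computations are not efficient.

## 2 Related Work

We review work on gradient complexity, then on distributed sampling, and then the techniques that we borrow.

**Stochastic Gradient Samplers.** Chen, Chewi, Daskalakis and Rakhlin (2026) obtain polylogarithmic dependence on $1/\epsilon$ for light-tailed gradient noise, and use $\tilde O(n+\kappa\sqrt{nd})$ component gradients for finite sums. With exact gradients, subpolynomial dependence on $d$ is possible (OpenAI, 2026), including under a log-Sobolev inequality (Guo et al., 2026). Zhou and Suzuki (2026) prove an $\Omega(\kappa)$ query lower bound in that setting. Query lower bounds do not apply to machines that know their whole components.

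**Distributed Samplers.** Consensus methods combine local samples once (Neiswanger et al., 2014; Scott et al., 2016). Iterative methods use local steps (Deng et al., 2021; Liang et al., 2026) or compressed vectors (Vono et al., 2022; Karagulyan and Richtárik, 2023), and their bounds on total communication are polynomial in $d$.

The closest dimension-free result we know is that of Gopi et al. (2022), whose sampler queries only scalar values. It requires convex Lipschitz components added to a known strongly convex regularizer. In our setting no approximation of $f$ is common knowledge, and the gradients are unbounded. Arjevani and Shamir (2015) study round lower bounds for distributed convex optimization.

**Channel Simulation and Exact Simulation.** Shared randomness allows a sample to be sent at the price of a relative entropy (Harsha et al., 2010), and Isik et al. (2024) use this to compress federated updates. We use the Poisson representation of Li and El Gamal (2018), the hashing idea of Braverman and Rao (2011), and hashes of prefixes in the spirit of tree codes (Schulman, 1996).

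Rejection sampling of diffusion paths with Poisson coins goes back to Beskos et al. (2006). Dai et al. (2019) use it to fuse local posteriors, and Chen, Chewi, Rakhlin and Zhang (2026) use path-space rejection for log-concave sampling. Our lower bounds use the index problem and pointer chasing (Nisan and Wigderson, 1993; Kushilevitz and Nisan, 1997), together with a tree embedding inspired by Bourgain (1986).

## 3 Proposed Framework

This section states the model and describes an idealized transition. Section 4 implements it with few bits.

| Result | Method | Communication |
|---|---|---|
| Huang et al. (2024) | SPS-MALA | $\tilde O(\kappa^3d^{3/2}\sigma^2\epsilon^{-2})$ reals |
| Chen, Chewi, Daskalakis and Rakhlin (2026) | variance reduction | $\tilde O(d(n+\kappa\sqrt{nd}))$ reals |
| Guo et al. (2026) | full gradients | $nd\kappa\,(d\kappa/\epsilon)^{o(1)}$ reals |
| Theorem 4.1 | Algorithm 2 | $\tilde O(S\min\{n,S/\epsilon^2\})$ bits |
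| Theorem 5.1 | any protocol | $\Omega(S\min\{n,S/\epsilon^2\})$ bits |

*Table 1. The first three rows charge $d$ reals per component gradient. Those methods were designed to minimize queries, and they do not need shared randomness.*

### 3.1 Notations and Assumptions

We use the three assumptions of Huang et al. (2024).

- **[A1]** Each $\nabla f_i$ is $L$-Lipschitz.
- **[A2]** The target satisfies the log-Sobolev inequality (LSI) $\mathrm{Ent}_{p_*}(h^2)\le\frac2{\alpha_*}\mathbb E_{p_*}\|\nabla h\|^2$ for all smooth $h$.
- **[A3]** For every $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

Throughout, $n\ge2$ and
$$\kappa=L/\alpha_*,\qquad S=\sigma^2/\alpha_*,\qquad b_*=\min\{n,S/\epsilon^2\}.$$
We assume $S\ge1$, increasing $\sigma$ if necessary. A batch $\mathbf b$ is a multiset of indices, and $f_{\mathbf b}$ is the average of its components. The letters $c,C$ denote positive absolute constants. We write $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$.

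**Communication model.** Machine $i$ knows the function $f_i$. All machines know the numerical parameters and share randomness that is independent of the components. In each round, some machines simultaneously write bits on a public board. The earlier contents of the board and the shared randomness determine who writes, and how many bits. They also determine which machine outputs the sample $\hat X$ at the end.

A protocol has error $\epsilon$ if $\mathrm{TV}(\mathrm{Law}(\hat X),p_*)\le\epsilon$ for every input satisfying [A1]–[A3]. The law is taken over all randomness. Rounds and total bits are counted in the worst case over inputs and executions.

Theorem 4.1 uses a public initial law $p_0$ with $\mathrm{KL}(p_0\|p_*)\le\Delta$, where $\Delta\ge1$ is known. For example, [A1] and [A2] bound this divergence by $(\|\nabla f(0)\|^2+4Ld)/\alpha_*$ when $p_0=\mathcal N(0,I/L)$. Corollary 4.2 needs no initial law.

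### 3.2 Corrected Mini-Batch Transitions

SPS uses steps of size at most $1/(2L)$. To remove $L$, we replace its subproblem by a Langevin path of duration $\eta=\sigma^{-2}$.

Fix a starting point $x$. Let $P_{\mathbf b}$ be the law on $[0,\eta]$ of
$$d\omega_t=-\nabla f_{\mathbf b}(\omega_t)\,dt+\sqrt2\,dW_t,\qquad\omega_0=x.$$
By Girsanov's theorem, its density with respect to the law of $x+\sqrt2W$ is
$$Z_{\mathbf b}(\omega)=\exp\Big(-\frac12\int_0^\eta\langle\nabla f_{\mathbf b}(\omega_t),d\omega_t\rangle-\frac14\int_0^\eta\|\nabla f_{\mathbf b}(\omega_t)\|^2dt\Big).$$
Write $P_i,Z_i$ for a single component and $P,Z$ for the full sum. The stochastic integral is linear in the potential, so the geometric mean of the densities in a batch is
$$G_{\mathbf b}:=\Big(\prod_{i\in\mathbf b}Z_i\Big)^{1/|\mathbf b|}=Z_{\mathbf b}\,e^{-A_{\mathbf b}},\tag{1}$$
where
$$A_{\mathbf b}=\frac14\int_0^\eta V_{\mathbf b}(\omega_t)\,dt,\qquad V_{\mathbf b}=\frac1{|\mathbf b|}\sum_{i\in\mathbf b}\|\nabla f_i-\nabla f_{\mathbf b}\|^2.$$

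For the full batch, [A3] gives $A_{[n]}\le1/4$, and hence $\frac1n\sum_iZ_i\ge e^{-1/4}Z$ pointwise. A path drawn by one random machine is therefore a good rejection proposal for the exact path.

The correction $A_{\mathbf b}$ can be estimated from scalars. For an independent Brownian motion $W'$, put
$$u_i=\int_0^\eta\langle\nabla f_i(\omega_t),dW_t'\rangle,\qquad Y=\frac1{4|\mathbf b|}\sum_{i\in\mathbf b}(u_i-\bar u)^2,\tag{2}$$
where $\bar u$ is the batch average. Then $\mathbb E[Y\mid\omega]=A_{\mathbf b}$. Let $\hat A$ be the average of $J$ independent copies of $Y$.

A random batch can have a large $A_{\mathbf b}$, because [A3] controls only a second moment. We therefore use $J$ batches and favor those with large $G_{\mathbf b}$. A subscript $k$ refers to the batch $\mathbf b_k$.

> **Algorithm 1: One transition from $x$, given batches $\mathbf b_1,\dots,\mathbf b_J$**
>
> 1. Choose a uniform batch and a uniform member $j$ of it. Draw $\omega\sim P_j$. The proposal density is $\bar Z=\frac1J\sum_k\frac1{|\mathbf b_k|}\sum_{i\in\mathbf b_k}Z_i$.
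> 2. Put $g_k=G_k/(J\bar Z)\le1$ and $w_k=g_k^J/\sum_lg_l^J$. Select batch $k$ with probability $w_kg_k$. With the remaining probability, return $x$.
> 3. Draw $N\sim\mathrm{Poisson}(16)$ and independent estimates $\hat A^{(1)},\dots,\hat A^{(N)}$ for the selected batch. Return $\omega_\eta$ with probability $\prod_{l\le N}\min\{1,\hat A^{(l)}/16\}$. Otherwise return $x$.

**Theorem 3.1.** *Suppose [A1]–[A3] hold. Run $K$ transitions from $X_0\sim p_0$. Suppose that at each step, conditionally on the past, the $J$ batches are independent and satisfy, for every $y$,*
$$\mathbb E\|\nabla f_{\mathbf b_k}(y)-\nabla f(y)\|^2\le4\beta\sigma^2,\qquad\mathbb EV_{\mathbf b_k}(y)\le2\sigma^2.\tag{3}$$
*Then, with $\theta=e^{-16}/J$,*
$$\mathrm{TV}(\mathrm{Law}(X_K),p_*)\le\sqrt{K(\beta+e^{-J/2})}+\sqrt\Delta\,e^{-K\theta/(4S)}.$$

The first term is the mini-batch error and the second is the mixing error. The proof is in Appendix B. The batches may be biased and may depend on the past. We need this freedom because some machines will lose track of the particle.

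## 4 Implementation with Few Bits

This section explains how to send a path, and then how a newly polled machine learns the current position. For a sufficiently large absolute constant $C_0$, set
$$\Lambda=\lceil C_0\log(2S\Delta/\epsilon)\rceil,\qquad\delta=e^{-\Lambda},\qquad J=2\Lambda,\qquad K=\lceil4S\Lambda/\theta\rceil,$$
$$m=\min\{n,\lceil64K/\epsilon^2\rceil\},\qquad H=25m\Lambda^2.$$
We call $m=n$ the *full mode* and $m<n$ the *sampled mode*.

### 4.1 Sending a Path

The shared randomness contains $X_0\sim p_0$. For each step $t$, it also contains an independent unit-rate Poisson process $\tau_{t,1}<\tau_{t,2}<\cdots$ whose points are marked by independent Brownian motions $W^{t,a}$.

From position $x$, the index $a$ names the path $\omega=x+\sqrt2W^{t,a}$. Machine $i$ gives this index the *score*
$$s_i=\tau_{t,a}/Z_i(\omega).$$
The path with the smallest score for machine $j$ has law $P_j$ (Appendix A). Machine $j$ announces a hash of its index. Each other machine searches for that hash among its own low-scoring indices.

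Line 2 of Algorithm 1 is unchanged when all $Z_i$ are multiplied by the same number. It can therefore be computed from the scores.

### 4.2 Keeping Machines Informed

A *history* is a sequence $\mathbf a=(a_1,\dots,a_t)$ of nonnegative integers. The entry $0$ means that the particle stayed, and a positive entry names the path it followed. A history thus determines every position.

Define the cost $c_{i,u}(\mathbf a)$ of step $u$ for machine $i$ to be $0$ if $a_u=0$, and $2\log(1+s_i)$ otherwise, where $s_i$ is its score for that step. The *list* of machine $i$ is
$$\mathcal L_{i,t}=\Big\{\mathbf a:\ \sum_{u=s}^tc_{i,u}(\mathbf a)\le H(t-s+1)\ \text{ for all }1\le s\le t\Big\}.$$
Machine $i$ is *informed* after step $t$ if the true history lies in $\mathcal L_{i,t}$. All machines are informed at $t=0$.

Indices and histories are hashed by independent shared random functions, new at each step, with values in $\{0,1\}^{3H}$.

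> **Algorithm 2: The protocol**
>
> For $t=1,\dots,K$:
>
> 1. *Poll.* Form $J$ groups. In full mode each is $[n]$. In sampled mode each consists of $m$ independent uniform indices. Every polled machine searches $\mathcal L_{i,t-1}$ for a history whose prefixes match all earlier history hashes, and writes whether it found one. The successful members of group $k$ form $\mathbf b_k$. Abort if some batch has fewer than $m/2$ members.
> 2. *Propose.* Choose $j$ as in Algorithm 1. It writes the hash of its lowest-scoring index.
> 3. *Score.* Each batch member searches for a matching index of score at most $e^{H/2}$. If it finds one, it writes $\log\max\{s_i,\delta\}$ to accuracy $\delta$. Otherwise it writes "none". Run Line 2 of Algorithm 1 with the reported $1/s_i$ in place of $Z_i$, using $0$ for "none". Select no batch if all $g_k$ vanish.
> 4. *Correct.* If a batch was selected, draw $N$, and abort if $N>\Lambda$. The members of that batch write the $NJ$ required values $u_i$ modulo $15\Lambda\sqrt m$, to accuracy $\delta$. Read each difference $u_i-u_{i'}$ as its residue of least absolute value, and run Line 3 of Algorithm 1.
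> 5. *Record.* Machine $j$ writes the hash of the updated history.
>
> Poll once more. The first successful machine outputs the position. After an abort, machine 1 outputs $0$. All random choices use shared randomness.

**Theorem 4.1.** *Suppose [A1]–[A3] hold and $0<\epsilon<1$. Algorithm 2 has error $\epsilon$. It uses $O(S\Lambda^2)$ rounds and $O(Sb_*\Lambda^7)$ bits.*

The proof is in Appendix C. Its main point is that, with high probability, less than a $1/m$ fraction of the machines is uninformed at any time. Omitting them causes a bias comparable to the sampling error of a batch of size $m$.

The only dependence on $d$ and $L$ is through $\log\Delta$. It disappears if we start from the local distribution of one machine.

**Corollary 4.2.** *Under [A1]–[A3], there is a protocol with error $\epsilon$ that uses $O(S\log^2(nS/\epsilon))$ rounds and $O(nS\log^5(nS/\epsilon))$ bits. The constants are absolute, and no initial law is required.*

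## 5 Lower Bounds

Both results in this section apply to arbitrary protocols, with any public initial law. Their proofs are in Appendix D.

**Theorem 5.1.** *Let $S\ge C$, $\epsilon\le1/120$ and $\min\{d,\kappa\}\ge Sb_*$. Every protocol with error $\epsilon$ uses at least $cSb_*$ bits. This holds even under the promise $\alpha_*I\preceq\nabla^2f\preceq3\alpha_*I$.*

In the hard instance, a $\Theta(1/b_*)$ fraction of the machines holds a small correction to the target. The relevant part of this correction depends on the location of the target, which only the other machines know. Assumption [A3] leaves room for $\exp(\Omega(Sb_*))$ locations.

These instances admit a public initial law with $\Delta=O(Sb_*)$. Theorems 4.1 and 5.1 therefore match up to a factor $\mathrm{polylog}(S/\epsilon)$ on them.

**Theorem 5.2.** *Let $N_*=\min\{S,\kappa,d\}\ge C$. Every protocol with error $1/2$, $r$ rounds and $B$ bits satisfies*
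$$(r+1)\log(B+2)\ge c\,N_*/\log^3N_*.$$

The difficulty is to hide a long chain of pointers while keeping the gradient variance small at every point. We let each of two groups of machines hold a Gaussian mixture along a subtree of an embedded binary tree. The product of the two mixtures satisfies LSI and concentrates near their only common leaf.

**Corollary 5.3.** *Fix $n\ge2$ and $\epsilon\le1/2$. Let $B_r(S)$ be the optimal number of bits with $r$ rounds, in the worst case over $d$ and $L$. For $S\ge C$ and $2\le r\le S$,*
$$\log(B_r(S)+2)=\tilde\Theta(S/r),$$
*where the hidden factors are polylogarithmic in $S$.*

The term $\kappa$ in Theorem 5.2 cannot be dropped. Anari et al. (2024, Theorem 13) sample under LSI in $\tilde O(\kappa)$ rounds of polynomially many approximate gradient queries, and the machines can answer these queries on the board.

## 6 Conclusion

Under the assumptions used for the stochastic proximal sampler, reconciling the components costs $\tilde\Theta(S\min\{n,S/\epsilon^2\})$ bits in the worst case over dimension and smoothness. With polynomial communication it takes $\tilde\Theta(S)$ rounds. We do not know whether a dimension-free number of bits can be achieved with polynomial local computation. The optimal number of bits when $d$ or $\kappa$ is small compared with $Sb_*$ is also not determined here.

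## Appendix A. Additional Notations and Standard Facts

Integrals of path densities are taken against the law of $x+\sqrt2W$. We fix jointly measurable versions of these densities. Only countably many paths are evaluated, so identities such as (1) hold for all of them almost surely.

**Girsanov's theorem.** For the Lipschitz drifts considered here,
$$\mathrm{KL}(P\|P_{\mathbf b})=\tfrac14\,\mathbb E_P\int_0^\eta\|\nabla f-\nabla f_{\mathbf b}\|^2(\omega_t)\,dt.$$

**Poisson representation** (Li and El Gamal, 2018). Mark a unit-rate Poisson process $(\tau_a)$ with independent $\omega_a\sim\mu$, and let $Z>0$ be a probability density with respect to $\mu$. Then $(\tau_a/Z(\omega_a),\omega_a)_a$ is a Poisson process of intensity $ds\otimes Z\,d\mu$. In particular, the scores form a unit-rate process, the smallest score is $\mathrm{Exp}(1)$, and its mark is independent of it with law $Z\,d\mu$.

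**Functional inequalities** (Bakry et al., 2014). Under [A2], the Langevin semigroup $\mathsf P_t$ contracts $\mathrm{KL}(\cdot\|p_*)$ by $e^{-2\alpha_*t}$. Every centered $\ell$-Lipschitz function $\xi$ satisfies Herbst's bound $\mathbb E_{p_*}e^\xi\le e^{\ell^2/(2\alpha_*)}$. An $\alpha$-strongly log-concave law satisfies [A2] with constant $\alpha$, and the uniform law on the unit square satisfies LSI.

Poincaré and log-Sobolev inequalities tensorize. Perturbing a log-density by a function of oscillation $O(1)$ changes their constants by a factor $O(1)$. Rothaus's inequality states that $\mathrm{Ent}(h^2)\le\mathrm{Ent}((h-\mathbb Eh)^2)+2\mathrm{Var}(h)$.

**Johnson–Lindenstrauss lemma.** Given $M\ge2$ vectors in a Hilbert space and $0<\gamma<1$, there is a linear map $\Pi$ into dimension $O(\gamma^{-2}\log M)$ such that $|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\gamma\|u\|\|v\|$ for all $u,v$ among them.

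## Appendix B. Lemmas for the Framework

Let $\mathsf K=(1-\theta)\,\mathrm{Id}+\theta\,\mathsf P_\eta$ be the lazy Langevin kernel.

**Lemma B.1.** *If the batches are independent and satisfy (3), then the squared Hellinger distance between the output law of Algorithm 1 and $\mathsf K(x,\cdot)$ is at most $\beta+e^{-J/2}$.*

*Proof.* First fix the batches. Put $\Gamma_k=\mathbb E[\min\{16,\hat A\}\mid\omega]\le A_k$, where $\hat A$ is formed from batch $k$. By the Poisson generating function, Line 3 accepts with probability $e^{\Gamma_k-16}$. By (1), an accepted path therefore has sub-probability density
$$q=\bar Z\sum_kw_kg_ke^{\Gamma_k-16}=\theta\sum_kw_kZ_ke^{\Gamma_k-A_k}.\tag{4}$$

Given $\omega$, the variable $Y$ in (2) has the law of $\sum_l\lambda_l\zeta_l^2$, where the $\zeta_l$ are independent standard Gaussians, $\lambda_l\ge0$ and $\sum_l\lambda_l=A_k$. If $A_k\le4$, then $\mathbb Ee^{Y/16}\le(1-A_k/8)^{-1/2}\le\sqrt2$. Hence
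$$A_k-\Gamma_k=\mathbb E(\hat A-16)_+\le16\,\mathbb Ee^{J(\hat A-16)/16}\le16e^{-J/2}.\tag{5}$$

Let $\mathcal D=\sum_k(\sqrt{Z_k}-\sqrt Z)^2$. Call $\omega$ *good* if $\min_kA_k\le1$ and every ratio $Z_k/Z$ lies in $[e^{-1},e]$.

On a good path, $\max_kG_k\ge e^{-2}Z$. Any batch with $A_k>4$ has $G_k\le e^{-3}Z$, and so $w_k\le e^{-J}$. By (4) and (5), $q/\theta$ is then a convex combination of the $Z_k$, multiplied by a number in $[1-17e^{-J/2},1]$. Thus
$$(\sqrt{q/\theta}-\sqrt Z)^2\le2\mathcal D+34e^{-J/2}Z.$$

On every path, $0\le q/\theta\le\max_kZ_k$, so the left side is at most $Z+\mathcal D$. If some ratio lies outside $[e^{-1},e]$, then $Z\le7\mathcal D$. Combining the cases gives
$$(\sqrt{q/\theta}-\sqrt Z)^2\le8\mathcal D+Z\big(34e^{-J/2}+\mathbf 1\{\min_kA_k>1\}\big).$$

Now average over the batches. Girsanov's theorem and (3) give
$$\mathbb E\int(\sqrt{Z_k}-\sqrt Z)^2\le\mathbb E\,\mathrm{KL}(P\|P_k)\le\beta.\tag{6}$$
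For each fixed path, (3) also gives $\mathbb EA_k\le1/2$. By independence, $\Pr(\min_kA_k>1)\le2^{-J}$. Consequently
$$\mathbb E\int(\sqrt q-\sqrt{\theta Z})^2\le\theta(8J\beta+35e^{-J/2}).$$

It remains to compare the probabilities of staying. Both $\theta$ and $\bar q=\int q$ are at most $e^{-16}<1/2$, so
$$(\sqrt{1-\bar q}-\sqrt{1-\theta})^2\le(\sqrt{\bar q}-\sqrt\theta)^2\le\int(\sqrt q-\sqrt{\theta Z})^2.$$
By convexity and data processing, the distance in the lemma is at most $2\theta(8J\beta+35e^{-J/2})\le\beta+e^{-J/2}$. ∎

**Proof of Theorem 3.1.** Put $\gamma=\beta+e^{-J/2}$. We may assume $\gamma\le1$. By Lemma B.1 and convexity, the conditional law of $X_t$ given $X_0,\dots,X_{t-1}$ has Hellinger affinity at least $1-\gamma/2$ with $\mathsf K(X_{t-1},\cdot)$.

Integrating from the last step backward, the trajectory has affinity at least $(1-\gamma/2)^K$ with the $\mathsf K$-chain. Their TV distance is therefore at most $\sqrt{K\gamma}$.

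By convexity, $\mathsf K$ contracts $\mathrm{KL}(\cdot\|p_*)$ by the factor $1-\theta+\theta e^{-2/S}\le e^{-\theta/(2S)}$. Pinsker's inequality completes the proof. ∎

## Appendix C. Theorems for the Implementation

Call a quantity *negligible* if it is at most $\delta$ times a fixed polynomial in $K,m,\Lambda$. We take $C_0$ large enough that the negligible probabilities below sum to at most $\epsilon/4$, and that
$$K,\,6m\le e^\Lambda,\qquad K\delta\le\epsilon^2/32,\qquad\sqrt\Delta\,\delta\le\epsilon/4.$$
Put $\beta=0$ in full mode and $\beta=2/m$ in sampled mode. In both modes $K\beta\le\epsilon^2/32$.

We compare Algorithm 2 with an *ideal run* that uses the same shared randomness but ignores the hashes. Before each poll, let $\mathcal I$ be the set of informed machines. The ideal run makes two kinds of *repair*:

- If the complement of $\mathcal I$ has size at least $n/m$, it replaces $\mathcal I$ by $[n]$ for this poll.
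- If a group has fewer than $m/2$ members in $\mathcal I$, it redraws that group until it has enough.

Its batches are the members of the groups that lie in $\mathcal I$. It then performs Algorithm 1 exactly, using the Poisson representation for the proposal.

**Lemma C.1.** *The batches of the ideal run satisfy the hypotheses of Theorem 3.1.*

*Proof.* This is immediate in full mode. In sampled mode, the batches are independent given the past. Given its size, which is at least $m/2$, a batch consists of independent uniform elements of $\mathcal I$.

Fix $y$ and put $\xi_i=\nabla f_i(y)-\nabla f(y)$. Since $|\mathcal I|\ge n/2$, the average of $\|\xi_i\|^2$ over $\mathcal I$ is at most $2\sigma^2$. This gives the second bound in (3). Since $\sum_i\xi_i=0$, Cauchy–Schwarz gives
$$\Big\|\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\xi_i\Big\|^2\le\frac{(n-|\mathcal I|)\,n\sigma^2}{|\mathcal I|^2}\le\frac{4\sigma^2}m.$$
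The variance of the batch mean is at most $4\sigma^2/m$. Adding the two proves the first bound. ∎

**Lemma C.2.** *The probability that the ideal run makes a repair, including at the final poll, is at most $K\beta$ plus a negligible quantity.*

*Proof.* Fix a step $t$ and condition on the past. Let $E_i\sim\mathrm{Exp}(1)$ be the smallest score of machine $i$ from the true position. Consider four events.

1. The proposer's score exceeds $\Lambda$. This has probability $\delta$.
2. We have $\frac1n\sum_i\log(1+1/E_i)>2\Lambda$. Since $\mathbb E(1+1/E_i)^{1/2}\le1+\sqrt\pi<3$, Jensen's and Markov's inequalities bound its probability by $3\delta$.
3. A batch with $g_k<\delta$ is selected. This has probability at most $\delta$.
4. The particle moves through a batch with $Z_k>4Z$. A move through batch $k$ has density at most $\theta Z_k$, and $Z_k\le4(\sqrt{Z_k}-\sqrt Z)^2$ on this event. By (6), its probability is at most $4\theta J\beta\le\beta$.

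Suppose that none of these occurs and that the particle moves through batch $k$. Then
$$Z_j\le Jm\bar Z=mG_k/g_k\le4mZ/\delta.$$
Since $G_{[n]}\ge e^{-1/4}Z$, we obtain $\log(Z_j/G_{[n]})\le2\Lambda$. The scores of the chosen index satisfy $s_i=s_jZ_j/Z_i\ge E_i$. Hence
$$\frac1n\sum_ic_{i,t}=2\Big[\log s_j+\log\frac{Z_j}{G_{[n]}}+\frac1n\sum_i\log(1+1/s_i)\Big]\le10\Lambda.\tag{7}$$
The same bound holds if the particle stays, since all costs are then zero. It thus holds at all steps, except with probability $K(\beta+5\delta)$.

Machine $i$ is informed after step $t$ whenever
$$\sum_{u\le t}\frac{c_{i,u}}{t-u+1}\le H,$$
because this implies every suffix condition defining its list. By (7), the average of the left side over $i$ is at most $10\Lambda(1+\log K)\le20\Lambda^2$. The uninformed fraction is therefore at most $20\Lambda^2/H<1/m$, and no repair of the first kind occurs. In full mode this means that every machine is informed.

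In sampled mode, a group needs redrawing with probability at most $2^mm^{-m/2}\le2^{-m}$. This is negligible because $m\ge64K$. ∎

**Lemma C.3.** *Algorithm 2 agrees with the ideal run until the first repair, except with negligible probability.*

*Proof.* We bound each possible cause of a first disagreement. The ideal run is independent of the hash functions.

*False histories.* The scores form a unit-rate process, and $\int_0^\infty(1+s)^{-2}ds=1$. Including the entry $0$, the expected sum of $e^{-c_{i,u}}$ over all one-step extensions of a history is therefore $2$.

Fix a machine $i$ and condition on the ideal run before step $s$. By successive conditioning, the expected number of elements of $\mathcal L_{i,t}$ that extend the true prefix of length $s-1$ is at most $(2e^H)^{t-s+1}$. A history that first differs from the truth at step $s$ matches all hashes with probability $8^{-H(t-s+1)}$. So the probability of a false match is at most $\sum_{l\ge1}(2e^{-H})^l$, which is negligible.

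The indices first drawn at a poll are independent of the past. We therefore need a union bound over only $(K+1)Jm$ polled indices, however large $n$ is.

*False indices.* The expected number of indices with score at most $e^{H/2}$ is $e^{H/2}$. A batch member finds a false match with probability at most $e^{H/2}8^{-H}$.

*Selection.* Except with negligible probability, $s_j\le\Lambda$ and all batch members have scores at least $\delta$. A member that writes "none" then has $Z_i/Z_j\le e^{-H/4}$. Since $\bar Z\ge Z_j/(Jm)$, replacing these values by zero and rounding the others changes $\bar Z$ by a negligible relative amount.

For a batch without such a member, $g_k$ thus changes negligibly. For a batch with such a member, the computed value is zero. The true value is at most $m\,e^{-H/(4m)}$, because every member satisfies $Z_l/(J\bar Z)\le m$ and this member satisfies $Z_i/(J\bar Z)\le me^{-H/4}$. This too is negligible.

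The function $g\mapsto g_k^{J+1}/\sum_lg_l^J$, extended by zero at the origin, is continuous on $[0,1]^J$. Away from the origin its partial derivatives are bounded by $2J+1$. The selection probabilities therefore change negligibly.

*Correction.* The event $N>\Lambda$ has negligible probability. Batch $k$ is selected with density at most $G_k/J=Z_ke^{-A_k}/J$. So a batch with $A_k>\Lambda$ is selected with probability at most $\delta$.

If $A_k\le\Lambda$, each $u_i-\bar u$ is a centered Gaussian of variance at most $4m\Lambda$. Except with negligible probability, all of them are bounded by $3\Lambda\sqrt m$. Their differences are then recovered from the residues to accuracy $2\delta$. Since $\hat A$ depends only on these differences, the acceptance probability changes negligibly. ∎

**Proof of Theorem 4.1.** By Lemma C.1 and Theorem 3.1, the ideal output has error at most
$$\sqrt{K(\beta+\delta)}+\sqrt\Delta\,\delta\le\epsilon/2.$$
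Lemmas C.2 and C.3 add at most $K\beta+\epsilon/4\le\epsilon/2$.

Each step takes five rounds. Polling, hashes and scores use $O(m\Lambda^2)$ bits, and the correction uses $O(m\Lambda^3)$ bits. Finally, $K=O(S\Lambda^2)$ and $m=O(b_*\Lambda^2)$. ∎

**Proof of Corollary 4.2.** Let $\xi_i=f_i-f-\mathbb E_{p_*}(f_i-f)$. By [A3], this function is $\sqrt n\sigma$-Lipschitz. Jensen's inequality and Herbst's bound give $1\le\mathbb E_{p_*}e^{-\xi_i}\le e^{nS/2}$. Hence $p_i\propto e^{-f_i}$ is a probability distribution. By [A2] and Herbst's bound again,
$$\mathrm{KL}(p_1\|p_*)\le nS/2,\qquad\mathbb E_{p_1}[p_1/p_i]\le e^{nS/2}\,\mathbb E_{p_*}e^{\xi_i-2\xi_1}\le e^{5nS}.$$

Use one further shared Poisson process, with standard Gaussian marks. Each machine scores the marks using the density of $p_i$ with respect to the Gaussian. Machine 1 selects its lowest-scoring mark $X_0\sim p_1$. The score of this mark for machine $i$ has mean at most $e^{5nS}$.

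Put $M=e^{5nS}/\delta$. Machine 1 writes a hash of the index with $\lceil\log_2(M/\delta)\rceil$ bits, and each machine searches its scores up to $M$. Each recovers $X_0$ except with probability $2\delta$.

Now run Algorithm 2 with $\Delta=nS$, setting $m=n$ regardless of $\epsilon$. Since $m\le\Delta$, the full-mode analysis applies unchanged, and the extra failure probability $2n\delta$ is negligible. The total cost is $O(nS+\Lambda)+O(nS\Lambda^5)$ bits. ∎

## Appendix D. Proofs of the Lower Bounds

Rescaling $x$ multiplies $\alpha_*$, $L$ and $\sigma^2$ by the same factor, so only their ratios matter. Unused coordinates are filled with independent standard Gaussians.

Once all randomness is fixed, a protocol with $B$ bits has at most $2^B$ transcripts. When the machines are split into two groups, the inputs that produce a given transcript form a product set, called a rectangle.

### D.1 Total Communication

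**Proof of Theorem 5.1.** Take $\alpha_*=1/2$ and $\sigma^2=S/2$. Set
$$\lambda=\frac{\lceil1728\,n\epsilon^2/S\rceil}n,\qquad R^2=\frac S{12\lambda},\qquad d_0=\Big\lfloor\frac{R^2}{6400}\Big\rfloor,\qquad\vartheta=\min\Big\{\frac1{10},\sqrt{\frac{S\lambda}{12}}\Big\}.$$
Then $1/b_*\le\lambda\le\min\{1/2,1729/b_*\}$ and $\vartheta\ge12\epsilon$.

*The instances.* By a volume argument, the ball of radius $R$ in $\mathbb R^{d_0}$ contains $M=2^{d_0}$ points $\mu_1,\dots,\mu_M$ at mutual distance at least $R/2$. Since $R$ is large, there is a smooth $\chi:\mathbb R^{d_0}\to[0,1]$ that equals $1$ for $\|y\|\le R/8$, vanishes for $\|y\|\ge R/4$, and satisfies $\|\nabla\chi\|,\|\nabla^2\chi\|\le1$.

For $z\in\{\pm1\}^M$ and $x=(t,y)\in\mathbb R\times\mathbb R^{d_0}$, define
$$\zeta_z(y)=\sum_az_a\chi(y-\mu_a),\qquad h_z(x)=\vartheta\,\zeta_z(y)\sin t.$$
The bumps do not overlap, so $|h_z|\le\vartheta$, $\|\nabla h_z\|\le\vartheta$ and $\|\nabla^2h_z\|\le2\vartheta$.

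A fraction $1-\lambda$ of the machines knows an index $a$, and the others know $z$. Their components are, respectively,
$$\frac{\|x\|^2}2-\frac{\langle\mu_a,y\rangle}{1-\lambda}\qquad\text{and}\qquad\frac{\|x\|^2}2-\frac{h_z(x)}\lambda.$$
Thus $f=\|x\|^2/2-\langle\mu_a,y\rangle-h_z$, and $\frac12I\preceq\nabla^2f\preceq\frac32I$. The gradient variance is at most
$$4\lambda R^2+2\vartheta^2/\lambda\le S/2.$$
The components are $(1+2\vartheta/\lambda)$-smooth, and this is at most $Sb_*/2$. So [A1]–[A3] hold, and $d_0+1\le d$. Also $\mathrm{KL}(\mathcal N(0,I)\|p_*)\le R^2/2+2\vartheta=O(Sb_*)$.

*A sample predicts $z_a$.* The target is the Gaussian $\gamma=\mathcal N((0,\mu_a),I)$ tilted by $e^{h_z}$. By Markov's inequality, $z_a\zeta_z(y)=1$ with $\gamma$-probability at least $0.99$. Everywhere else $|\zeta_z|\le1$. Using symmetry in $t$ and $\mathbb E_\gamma\sin^2t>0.43$,
$$z_a\,\mathbb E_{p_*}\sin t=\frac{\mathbb E_\gamma[\sin t\,\sinh(\vartheta z_a\zeta_z(y)\sin t)]}{\mathbb E_\gamma e^{h_z}}\ge\frac{0.98\cdot0.43\,\vartheta}{e^{0.1}}\ge\frac\vartheta3.$$
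Let the output machine write one extra random sign $s$ whose mean is the sine of the first coordinate of $\hat X$. Then $\mathbb E[z_as]\ge\vartheta/3-2\epsilon\ge\vartheta/6$.

*Discrepancy.* Draw $a$ and $z$ independently and uniformly, and fix the protocol's randomness so that this advantage is retained. Every rectangle $\mathcal A\times\mathcal Z$ satisfies
$$\big|\mathbb E[z_a\mathbf 1_{\mathcal A\times\mathcal Z}]\big|\le\frac1M\,\mathbb E_z\Big|\sum_{a\in\mathcal A}z_a\Big|\le M^{-1/2}.$$
Summing over transcripts gives $\vartheta/6\le2^{B+1}M^{-1/2}$, that is,
$$B\ge d_0/2-\log_2(12/\vartheta).$$
Here $d_0\ge cS/\lambda$ and $\log_2(12/\vartheta)\le8+1/\lambda$. For large $S$, it follows that $B\ge cSb_*$. ∎

### D.2 Rounds

Let $D$ be a large power of two, and put $\ell=1+\log_2D$. Let $\mathcal T$ be the complete binary tree of depth $D$, with each edge viewed as a unit interval. Write $|u|$ for the depth of a point $u$.

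**Embedding the tree.** Attach an infinite ray above the root. For $0\le l<\ell$, let $\psi_l(u)$ be the square-integrable function on this enlarged tree that equals $2^{-l}r\,e^{-2^{-l}r}$ at distance $r$ above $u$, and vanishes elsewhere.

Suppose $u,v$ are at distances $s,t$ from their lowest common ancestor, and put $x=2^{-l}s$ and $y=2^{-l}t$. Direct integration gives
$$\|\psi_l(u)\|^2=2^l/4,\qquad\|\psi_l(u)-\psi_l(v)\|^2=2^{l-1}\big[1-e^{-x-y}(1+x+y+2xy)\big].\tag{8}$$
In particular, the increment of $\psi_l$ across an edge has squared norm at most $2^{-l}/4$.

Let $\rho=\sum_l\|\psi_l(u)-\psi_l(v)\|^2$. Then
$$\partial_s\rho=\frac12\sum_le^{-x-y}(x-y+2xy).\tag{9}$$
This dyadic sum is bounded in absolute value by an absolute constant. If $s\ge t$, every term is nonnegative. If also $1/2\le s\le D$, the scale with $x\in[1/2,1]$ shows that $\partial_s\rho\ge e^{-2}/4$.

For each $l$, apply the Johnson–Lindenstrauss lemma with $\gamma=1/(240\ell)$ to the vertex vectors and the edge increments. Extend the projected vertex vectors linearly along the edges, and call the result $\tilde\psi_l$. It takes values in dimension $O(D\ell^2)$ and satisfies $\|\tilde\psi_l\|^2\le2^l$ and $\|\tilde\psi_l'\|^2\le2^{-l}$. Define $\tilde\rho$ from these maps as $\rho$ was defined.

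If $u,u'$ are adjacent vertices and $v$ is a vertex, then
$$\rho(u,v)-\rho(u',v)=\sum_l\langle\psi_l(u)-\psi_l(u'),\ \psi_l(u)+\psi_l(u')-2\psi_l(v)\rangle.\tag{10}$$
The product of the norms of an increment and a vertex vector is at most $1/4$. Projection therefore changes (10) by at most $\gamma\ell=1/240$.

Finally, set
$$\phi=(2^{l/2}\tilde\psi_l)_{l<\ell},\qquad Q=\bigoplus_{l<\ell}4000\cdot2^{-l}I,\qquad\|x\|_Q^2=\langle x,Qx\rangle.$$
The total dimension is $O(D\ell^3)$, and
$$\|\phi'\|^2\le\ell,\qquad\|Q\phi\|^2\le C\ell,\qquad\|\phi(u)-\phi(v)\|_Q^2=4000\,\tilde\rho(u,v).\tag{11}$$

**The instances.** Let $\mathcal T_1,\mathcal T_2$ be unions of root-to-leaf paths whose intersection is the path to one leaf $v_*$. Split the machines into two groups, with fractions $\lambda_1,\lambda_2\in[1/3,2/3]$. Each machine in group $e\in\{1,2\}$ holds $\|x\|_Q^2-F_e(x)/\lambda_e$, where
$$F_e(x)=\log\int_{\mathcal T_e}\exp\Big(2|u|+\langle x,Q\phi(u)\rangle-\tfrac12\|\phi(u)\|_Q^2\Big)\,du.$$
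The gradient and Hessian of $F_e$ are a mean and a covariance of $Q\phi$. By (11), [A1] and [A3] hold with $L,\sigma^2=O(\ell)$.

The average potential is $f=\|x\|_Q^2-F_1-F_2$. Completing the square shows that $p_*$ is the law of
$$X=\tfrac12(\phi(u)+\phi(v))+\xi,\qquad\xi\sim\mathcal N(0,(2Q)^{-1}),\tag{12}$$
where $(u,v)$ is independent of $\xi$ and has law $\nu\propto e^{-U}$ on $\mathcal T_1\times\mathcal T_2$, with
$$U(u,v)=1000\,\tilde\rho(u,v)-2|u|-2|v|.$$

**Lemma D.1.** *The target satisfies [A2] with $\alpha_*\ge c/(D\ell)$. Moreover,*
$$\mathbb E_\nu\big[(\mathrm{dist}(u,v_*)+\mathrm{dist}(v,v_*))^2\big]\le C.$$

*Proof.* The space $\mathcal T_1\times\mathcal T_2$ is a union of unit squares. On each square, $U$ is a quadratic polynomial with bounded Hessian. Its corner values differ by $O(1)$, by (9) and (10). So $U$ has oscillation $O(1)$ on each square.

*A descent map.* Let $z_*=(v_*,v_*)$. For every other pair of vertices $z=(u,v)$, define $\Theta z$ as follows.

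- If the depths differ, move the deeper vertex to its parent.
- If the depths agree and $u\ne v$, move both to their parents.
- If $u=v$, move both one edge down the common path toward $v_*$.

In the first two cases, the monotonicity in (9) and integration over half an edge show that $\rho$ drops by at least $e^{-2}/8$. Hence $U$ drops by at least $1000(e^{-2}/8-1/120)-4\ge4$. In the third case $U$ drops by exactly $4$. Each pair has at most nine preimages under $\Theta$.

*A Poincaré inequality.* Let $\Omega_z$ and $\Omega_z^+$ be the products of the balls of radius $1$, respectively $2$, around the two vertices of $z$ in their subtrees. For a Lipschitz function $h$, let $\bar h(z)$ be its unweighted average on $\Omega_z$.

Length measure on a tree with $O(1)$ unit edges has Poincaré constant $O(1)$. By tensorization,
$$\int_{\Omega_z}(h-\bar h(z))^2\le C\int_{\Omega_z}\|\nabla h\|^2,\qquad(\bar h(z)-\bar h(\Theta z))^2\le C\int_{\Omega_z^+}\|\nabla h\|^2.\tag{13}$$
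The sets $\Omega_z^+$ have bounded overlap.

Subtract a constant so that $\bar h(z_*)=0$, and put $\Sigma=\sum_z\bar h(z)^2e^{-U(z)}$. The second inequality in (13) and the properties of $\Theta$ give
$$\Sigma\le18e^{-4}\,\Sigma+C\int\|\nabla h\|^2e^{-U}.$$
Since $18e^{-4}<1/2$, the first term can be absorbed. The first inequality in (13) then yields
$$\mathbb E_\nu(h-\bar h(z_*))^2\le C\,\mathbb E_\nu\|\nabla h\|^2.\tag{14}$$
Taking $h=\mathrm{dist}(u,v_*)+\mathrm{dist}(v,v_*)$ proves the moment bound.

*The log-Sobolev inequality.* Conditioned on any square, $\nu$ satisfies LSI with an absolute constant. There are $e^{O(D)}$ squares and $U$ has total oscillation $O(D)$, so each square has mass at least $e^{-CD}$. Decomposing entropy over the squares gives
$$\mathrm{Ent}_\nu(h^2)\le C\,\mathbb E_\nu\|\nabla h\|^2+CD\,\mathbb E_\nu h^2.$$
By Rothaus's inequality and (14), $\mathrm{Ent}_\nu(h^2)\le CD\,\mathbb E_\nu\|\nabla h\|^2$.

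Now tensorize with the Gaussian in (12). Since $\|\phi'\|^2\le\ell$ and $\|(2Q)^{-1}\|\le D$, we obtain $\mathrm{Ent}_{p_*}(h^2)\le CD\ell\,\mathbb E_{p_*}\|\nabla h\|^2$. ∎

**Lemma D.2.** *There is a map, independent of $\mathcal T_1$ and $\mathcal T_2$, that recovers the ancestor of $v_*$ at depth $D/2$ from $X\sim p_*$ with probability at least $0.9$.*

*Proof.* Use the scale $l$ with $2^l=D$, and divide the corresponding block of $X$ by $\sqrt D$. By (12) and Lemma D.1, the result is $\tilde\psi_l(v_*)+e+\xi'$, where $\mathbb E\|e\|^2\le C/D$ and $\xi'\sim\mathcal N(0,I/8000)$. Choose the leaf whose image under $\tilde\psi_l$ is nearest to it.

Consider a leaf with the wrong ancestor at depth $D/2$. By (8), the squared distance between its image and that of $v_*$ is at least
$$\frac D2\Big(1-\frac{2.5}{\exp(1)}\Big)-\frac D{240}\ge\frac D{30}.$$
For large $D$, we have $\|e\|\le\frac14\sqrt{D/30}$ with probability at least $0.95$. On this event, the wrong leaf can be chosen only if $\xi'$ has a component of at least $\frac14\sqrt{D/30}$ in one fixed direction. That has probability at most $\exp(-8D)$. A union bound over the $2^D$ leaves finishes the proof. ∎

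**Pointer chasing.** Let $k=\lfloor D/(2r+4)\rfloor$ and $M=2^k$, and suppose $k\ge1$. For $0\le j\le r+1$, give each vertex at depth $jk$ an independent uniform pointer to one of its $M$ descendants at depth $(j+1)k$. Group 1 holds the pointers for even $j$, and group 2 holds those for odd $j$. Following the pointers from the root $v_0$ gives $v_1,\dots,v_{r+2}$.

The next lemma is the standard round-by-round information argument for pointer chasing. We include it for completeness.

**Lemma D.3.** *After $r+1$ rounds and at most $B'$ bits, a guess written on the board equals the pointer at $v_{r+1}$ with probability at most $1/M+(r+1)\sqrt{B'/M}$.*

*Proof.* Fix the protocol's randomness. Let $\Pi_j$ be the board after $j$ rounds. Let $\epsilon_j$ be the expected TV distance from uniform of the pointer at $v_j$, given $(\Pi_j,v_j)$. Then $\epsilon_0=0$.

Fixing $(\Pi_j,v_j)$ restricts the inputs to a rectangle, so the two groups' inputs remain independent. Say group 1 holds the pointer at $v_j$. Let $\mathsf m$ be what group 2 writes in round $j+1$. For each of the $M$ possible successors $u$ of $v_j$, let $d_u$ be the TV distance from uniform of the pointer at $u$, given $(\Pi_j,v_j,\mathsf m)$.

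Given $(\Pi_j,v_j)$, both $v_{j+1}$ and group 1's next message are independent of group 2's input. Therefore
$$\epsilon_{j+1}=\mathbb E\,d_{v_{j+1}}\le\epsilon_j+\mathbb E\,\frac1M\sum_ud_u.$$
Given $v_j$ alone, the $M$ pointers at its possible successors are independent and uniform. Their mutual informations with $(\Pi_j,\mathsf m)$ thus sum to at most $B'\log2$. By Pinsker's and Jensen's inequalities, the last term is at most $\sqrt{B'/M}$.

Hence $\epsilon_{r+1}\le(r+1)\sqrt{B'/M}$. The success probability is at most $1/M+\epsilon_{r+1}$. ∎

**Proof of Theorem 5.2.** The instances above have $S,\kappa=O(D\ell^2)$ and dimension $O(D\ell^3)$. They are therefore admissible for some power of two $D\asymp N_*/\log^3N_*$. By deleting silent rounds, we may assume $r\le B$. If $k<4$, then $D\le8r+16$ and the theorem follows. So assume $k\ge4$.

Let $\mathcal T_e$ be the union of the root-to-leaf paths that obey every pointer of group $e$ that they meet, and that always turn left below depth $(r+2)k$. Group $e$ can construct this subtree, and hence its component, without communication. The intersection of the two subtrees is a single path, which passes through $v_{r+2}$.

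Run the sampling protocol. In one extra round, let the output machine apply Lemma D.2 and write its $k$-bit guess for the pointer at $v_{r+1}$. Since $(r+2)k\le D/2$, the guess is correct with probability at least $0.9-1/2=0.4$. Lemma D.3 now gives
$$2^k\le12(r+1)^2(B+k).$$
Because $r\le B$, this implies $k\le C\log(B+2)$. Finally,
$$D\le(2r+4)(k+1)\le C(r+1)\log(B+2).\qquad∎$$

**Proof of Corollary 5.3.** The lower bound is Theorem 5.2 with $d,\kappa\ge S$.

For the upper bound, take the protocol of Corollary 4.2. After its first round, it has $O(S\Lambda^2)$ rounds of $O(n\Lambda^3)$ bits each. Divide these into $r-1$ consecutive blocks of nearly equal length.

Each block can be executed in one round. Every machine writes its response to every possible partial transcript of that block, and the true transcript is read off from these tables. The tables contain $\exp(O(nS\Lambda^5/r))$ bits in total, and $\Lambda=O(\log S)$ for fixed $n$ and $\epsilon$. ∎
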